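\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Sm}{S_{\mathrm{m}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{Failure of the Entropy Power Inequality with measured quantum conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Palma proved that the Entropy Power Inequality holds for the von Neumann entropy conditioned on a quantum memory.
We show that it does not extend to the entropy left after the best measurement of the memory, even if the summands are independent and each has its own independent memory.
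The measured entropy of the sum is then trivially at least that of each summand.
For two summands, we prove that this bound is optimal in every dimension.
For any $k\ge2$ and any $n$, we construct $k$ independent and identically distributed random variables in $\R^n$ with finite-dimensional memories whose sum has measured entropy at most $6\ln k$ above that of one summand, while the Entropy Power Inequality would require $\frac{n}{2}\ln k$.
Hence, for any number of summands, the trivial bound is the best dimension-independent lower bound on the entropy power of the sum in terms of those of the summands.
In each fixed dimension $n\ge13$, the inequality fails by a factor that is unbounded in $k$.
\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_k$ be independent random variables with values in $\R^n$, and let $S$ denote the Shannon differential entropy.
The Entropy Power Inequality \cite{shannon,stam,cover} quantifies how much more uncertain the sum is than the summands.
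It has the conditional version
\begin{equation}\label{eq:EPI}
\exp\frac{2S(X_1+\ldots+X_k|M)}{n}\ge\sum_{i=1}^k\exp\frac{2S(X_i|M)}{n}\;,
\end{equation}
valid when the summands are conditionally independent given the random variable $M$.
If they all have the same conditional entropy, the sum gains at least $\frac n2\ln k$.

De Palma \cite{depalma} proved, under mild regularity hypotheses, that \eqref{eq:EPI} survives when $M$ is a quantum system and $S(\cdot|M)$ is the von Neumann conditional entropy (the statement is given for $k=2$).
The basic example of conditional independence is $M=M_1\ldots M_k$, where the pairs $(X_i,M_i)$ are independent.

A quantum system has no values to condition on, and the von Neumann conditional entropy is one of two standard ways around this obstacle.
The other is to measure $M$ and condition on the outcome $W$.
The best measurement defines the \emph{measured conditional entropy}
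\begin{equation}\label{eq:Sm}
\Sm(X|M)=\inf_W S(X|W)\;,
\end{equation}
and $S(X)-\Sm(X|M)$ is the accessible information \cite{holevo}.
Does the theorem of \cite{depalma} extend to $\Sm$?

There are reasons to expect so.
The accessible information is additive, so a joint measurement of independent memories does not help to learn the list $(X_1,\ldots,X_k)$.
Moreover, $\Sm$ lies between two quantities that satisfy \eqref{eq:EPI}.
The lower one is the von Neumann conditional entropy, and the upper one is obtained by restricting \eqref{eq:Sm} to separable measurements (Remark \ref{rem:sep}).

\subsection{Our contribution}
We show that the answer is negative, and that almost nothing of \eqref{eq:EPI} is left.
For independent pairs $(X_i,M_i)$, a simple argument (Lemma \ref{lem:basic}) gives the trivial bound
\begin{equation}\label{eq:trivial}
\Sm(X_1+\ldots+X_k|M)\ge\max_i\Sm(X_i|M)\;.
\end{equation}
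For $k=2$ we prove that \eqref{eq:trivial} is optimal in every dimension and for all values of the two entropies (Theorem \ref{thm:two}).
Our main result (Theorem \ref{thm:main}) provides, for any $k\ge2$ and $n\ge1$, independent and identically distributed pairs with finite-dimensional memories such that
\begin{equation}\label{eq:main}
\Sm(X_1+\ldots+X_k|M)\le\Sm(X_1|M)+6\ln k\;.
\end{equation}
The gain does not grow with the dimension: the entropy power is multiplied by at most $k^{12/n}$ instead of at least $k$.
Therefore, no multiplicative constant or change of exponent can give an inequality for the entropy powers that holds in all dimensions and says more than \eqref{eq:trivial} (Corollary \ref{cor:main}).
The states involved have no entanglement, which appears only in the measurement.

The proof for two summands starts from the observation of Cerf and Iblisdir \cite{cerf} that two phase-conjugate coherent states are best measured jointly (see also \cite{gisin,niset}), and combines it with Lieb's bound on the Wehrl entropy \cite{lieb}.
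This effect yields a factor $2$ and is then exhausted, since the two quadratures of the sum already commute.

For many summands we need a different mechanism.
Each memory stores a position $x$ and a very large number $y$.
The number $y$ is locked in the sense of \cite{locking,hlsw}, and the lock depends on the momentum conjugate to $x$.
A measurement that resolves $x$ leaves the momentum uncertain, and we design the lock so that each nat learnt about $x$ costs a nat about $y$.
With $k$ memories, the cost is still set by the momentum uncertainty of one memory.
However, at equal momentum uncertainty, an entangled measurement resolves $x_1+\ldots+x_k$ as well as a single position.
The latter effect is the one behind quantum-enhanced positioning \cite{glm}, with the entanglement moved from the state to the measurement.
The bound on all the measurements of one memory comes from an uncertainty principle for random sets of characters, in the line of \cite{talagrand,gmpt}.

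To our knowledge, the Entropy Power Inequality for $\Sm$ has not been studied before.
The conditional inequalities of \cite{koenig,dpt,depalma}, the bounds for sums of bits of \cite{hirche} and the separations between classical and quantum entropies of \cite{beigi,fanizza} all concern the von Neumann entropy.
Large advantages of joint measurements on product states are known in learning theory \cite{cchl,king}, where the figure of merit is the number of copies of one unknown state.

In \autoref{sec:def} we collect the basic properties of $\Sm$, and in \autoref{sec:two} we treat two summands.
The Fourier estimates are proven in \autoref{sec:fourier} and applied to many summands in \autoref{sec:many}.
Open questions are discussed in \autoref{sec:concl}.

\section{Random variables correlated with a measured quantum system}\label{sec:def}
\subsection{Measured conditional entropy}
We write $H$ for the Shannon entropy of discrete random variables.
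\begin{defn}
A \emph{pair} $(X,M)$ is a random variable $X$ in $\R^n$ together with the states $\rho(x)$ of a quantum system $M$ conditioned on $X=x$.
We require that $X$ has finite entropy and finite second moments, and that the average state of $M$ has finite entropy.
We define $\Sm(X|M)$ by \eqref{eq:Sm}, where $W$ ranges over the outcomes of all the positive operator-valued measures (POVMs) on $M$.
\end{defn}
The Holevo bound \cite{holevo} gives $S(X|M)\le\Sm(X|M)\le S(X)$, so $\Sm$ is finite.
The mutual information is a supremum over finite partitions, and refining a POVM cannot increase $S(X|W)$.
Hence, to bound $\Sm$ from below it is enough to consider POVMs with countably many elements of rank one.

We will often use that, for any discrete $J$ with finite entropy,
\begin{equation}\label{eq:chain}
S(X|W)=S(X|JW)+H(J|W)-H(J|XW)\le S(X|JW)+H(J|W)\;.
\end{equation}

\subsection{Independent pairs}
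The pairs $(X_1,M_1),\ldots,(X_k,M_k)$ are \emph{independent} if the $X_i$ are independent and the conditional state of $M=M_1\ldots M_k$ is $\rho_1(x_1)\otimes\ldots\otimes\rho_k(x_k)$.
The $X_i$ are then conditionally independent given $M$ in the sense of \cite{depalma}.
The following lemma is the standard argument for the additivity of the accessible information (see e.g.\ the references in \cite{locking}).
\begin{lem}\label{lem:basic}
Independent pairs satisfy \eqref{eq:trivial} and
\begin{equation}\label{eq:add}
\Sm(X_i|M)=\Sm(X_i|M_i)\;,\qquad\Sm(X_1\ldots X_k|M)=\sum_{i=1}^k\Sm(X_i|M_i)\;.
\end{equation}
\begin{proof}
Let $W$ be the outcome of a POVM on $M$, and let $X_{-i}$ be the list of the variables other than $X_i$.
For each value of $X_{-i}$, the other memories are ancillas in a fixed state, and $W$ is the outcome of a POVM on $M_i$.
Hence $S(X_i|WX_{-i})\ge\Sm(X_i|M_i)$.
Since conditioning reduces the entropy, this gives \eqref{eq:trivial} and, with the chain rule, the inequalities ``$\ge$'' in \eqref{eq:add}.
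Product measurements give the opposite ones.
\end{proof}
\end{lem}
\begin{rem}\label{rem:sep}
If each element of the POVM is a tensor product, the $X_i$ are conditionally independent given $W$.
The classical inequality \eqref{eq:EPI} then gives $\exp\frac{2S(X_1+\ldots+X_k|W)}{n}\ge\sum_i\exp\frac{2\Sm(X_i|M)}{n}$.
Any violation therefore needs an entangled measurement.
\end{rem}
One example is enough to cover all the values of the entropies.
\begin{lem}\label{lem:values}
Suppose that some independent pairs in $\R^n$ satisfy
\begin{equation}
\Sm(X_1+\ldots+X_k|M)\le\min_i\Sm(X_i|M)+\gamma\;.
\end{equation}
Then, for any $a_1,\ldots,a_k\in\R$ there are independent pairs in $\R^n$ with $\Sm(X_i|M)=a_i$ for all $i$ and $\Sm(X_1+\ldots+X_k|M)\le\max_ia_i+\gamma$.
\begin{proof}
A common rescaling shifts all the entropies by the same amount, so we can assume $\min_i\Sm(X_i|M)=\max_ia_i$.
We append to $M_i$ a classical register that contains $J_i=\lfloor X_i/\delta\rfloor$ with probability $t_i$ and an erasure symbol otherwise.
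This cannot increase the measured entropy of the sum, and changes that of $X_i$ to
\begin{equation}
(1-t_i)\,\Sm(X_i|M_i)+t_i\,\Sm(X_i|M_iJ_i)\;.
\end{equation}
We have $-\infty<\Sm(X_i|M_iJ_i)\le n\ln\delta$.
For $\delta$ small enough, some $t_i\in[0,1]$ gives the value $a_i$.
\end{proof}
\end{lem}

\section{The sum of two random variables}\label{sec:two}
\begin{thm}[two summands]\label{thm:two}
For any $n\ge1$ and $a,b\in\R$, the infimum of $\Sm(X+Y|M)$ over the independent pairs $(X,M_1)$, $(Y,M_2)$ in $\R^n$ with $\Sm(X|M)=a$ and $\Sm(Y|M)=b$ is $\max(a,b)$.
\begin{proof}
From Lemmas \ref{lem:basic} and \ref{lem:values}, it is enough to find examples in dimension $1$ with arbitrarily small $\gamma$, since we can then take $n$ independent copies of them.

Let $\alpha,\beta\in\mathbb{C}\simeq\R^2$ be independent, each with density $e^{-|\alpha|^2/\sigma^2}/(\pi\sigma^2)$.
Let $M_1$ and $M_2$ be bosonic modes in the coherent states $|\alpha\rangle$ and $|\bar\beta\rangle$.
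Lieb's theorem \cite{lieb} states that for any unit vector $\phi$, the probability density $|\langle\phi|\alpha\rangle|^2/\pi$ has entropy at least $\ln(\pi e)$.
With $\lambda^2=1+\sigma^{-2}$ and $\hat N$ the number operator, the density of $\alpha$ conditioned on a POVM element $\proj{\psi}$ on $M_1$ is proportional to
\begin{equation}
e^{-|\alpha|^2/\sigma^2}\,|\langle\psi|\alpha\rangle|^2=|\langle\psi|\lambda^{-\hat N}|\lambda\alpha\rangle|^2\;.
\end{equation}
Hence $\Sm(\alpha|M_1)\ge\ln(\pi e/\lambda^2)$, and the same holds for $\Sm(\beta|M_2)$.

To pass to dimension $1$, we choose $\delta,R>0$ and set
\begin{equation}
J=\lfloor\mathrm{Re}\,\alpha/\delta\rfloor\;,\quad X=RJ+\mathrm{Im}\,\alpha\;,\qquad J'=\lfloor\mathrm{Re}\,\beta/\delta\rfloor\;,\quad Y=RJ'+\mathrm{Im}\,\beta\;.
\end{equation}
For any measurement of $M_1$ we have $S(\alpha|W)\le H(J|W)+S(\mathrm{Im}\,\alpha|JW)+\ln\delta$.
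The identity in \eqref{eq:chain} then gives
\begin{equation}\label{eq:twolow}
\Sm(X|M_1)\ge\ln\frac{\pi e}{\lambda^2\delta}-H(J|X)\;,
\end{equation}
and the same bound holds for $Y$.
The term $H(J|X)$ is at most the entropy of the integer closest to $\mathrm{Im}\,\alpha/R$, which vanishes for $R\to\infty$.

Let $\hat a_1,\hat a_2$ be the annihilation operators.
The real and imaginary parts of $\hat a_1+\hat a_2^\dagger$ commute.
Measuring them gives an outcome $W$ equal to $\alpha+\beta$ plus Gaussian noise with variance $1/2$ in each real component \cite{cerf}.
If $U$ is an independent uniform variable on $[0,1)$, we have $H(J+J'|W)=S(J+J'+U|W)$ and $|J+J'+U-\mathrm{Re}(\alpha+\beta)/\delta|\le2$.
Since Gaussians maximize the entropy at fixed second moment, \eqref{eq:chain} gives
\begin{align}\label{eq:twoup}
S(X+Y|W)&\le H(J+J'|W)+S(\mathrm{Im}(\alpha+\beta)|W)\nonumber\\
&\le\frac12\ln\left(2\pi e\left(\frac{1}{\sqrt2\,\delta}+2\right)^2\right)+\frac{\ln(\pi e)}{2}\le\ln\frac{\pi e\,(1+3\delta)}{\delta}\;.
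\end{align}
The difference between \eqref{eq:twoup} and \eqref{eq:twolow} is $\ln(\lambda^2(1+3\delta))+H(J|X)$.
It is arbitrarily small if we choose $\sigma$ large, $\delta$ small and then $R$ large.
\end{proof}
\end{thm}

\section{Two Fourier estimates}\label{sec:fourier}
Let $\Gamma$ be a finite abelian group.
For $\Lambda\subseteq\Gamma$, let $\Pi_\Lambda$ be the projector onto the vectors of $\mathbb{C}^\Gamma$ supported on $\Lambda$.
For a set $T$ of characters of $\Gamma$, let $P_T$ be the projector onto their span.

The next lemma is a variant of the estimates of \cite{talagrand,gmpt}, from which we borrow the use of $L^q$ norms with logarithmic $q$.
We need a version with a small failure probability, and give a direct proof.
Similar uses of greedy approximation and of level sets appear in \cite{zhang,haviv}.
\begin{lem}[uncertainty principle for random sets]\label{lem:random}
There is an absolute constant $C$ with the following property.
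Let $|\Gamma|\ge8$, and let $\Lambda$ contain each element of $\Gamma$ independently with probability $\beta$.
With probability at least $1-1/|\Gamma|$, for all $t\ge8$ and all $T$ with $|T|\le|\Gamma|/t$,
\begin{equation}
\|\Pi_\Lambda P_T\|^2\le C\left(\beta+\frac{\ln|\Gamma|\,\ln t}{t}\right)\;.
\end{equation}
\begin{proof}
We can assume $t\le|\Gamma|$, since otherwise $T$ is empty.
For $u\in\mathbb{C}^\Gamma$ let $\hat u(\chi)=\sum_\gamma u(\gamma)\overline{\chi(\gamma)}$, and let $\|\cdot\|_q$ be the $L^q$ norm for the uniform probability on the characters.
Let $q=\lceil\ln t\rceil\ge3$, let $q'$ be its conjugate exponent, and let $\phi$ be a unit vector in the range of $P_T$.
H\"older's inequality gives $\|\hat\phi\|_{q'}^2\le t^{2/q-1}\le e^2/t$.

We first show that the level sets of $\phi$ have short approximate descriptions.
We regard $\mathbb{C}^\Gamma$ as a real Euclidean space and set $\Psi(u)=\frac12\|\hat u\|_q^2$.
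This function is $C^1$, and by H\"older's inequality its second derivative along $h$ at any $u\ne0$ is at most $(q-1)\|\hat h\|_q^2$.
Hence
\begin{equation}\label{eq:smooth}
\Psi(u+h)\le\Psi(u)+\mathrm{Re}\langle\nabla\Psi(u),h\rangle+\frac q2\,\|\hat h\|_q^2\;.
\end{equation}
The potential $\Psi(u)-\mathrm{Re}\langle\phi,u\rangle$ vanishes at $u=0$ and is always at least $-\frac12\|\hat\phi\|_{q'}^2\ge-e^2/(2t)$.

Starting from $u=0$, we run the stages $j=0,1,\ldots,|\Gamma|$ with thresholds $\delta_j=2^{-j}$.
In stage $j$, as long as some $\gamma$ has $|\nabla\Psi(u)(\gamma)-\phi(\gamma)|>\delta_j$, we add to $u(\gamma)$ the number $\zeta\delta_j/(\sqrt2\,q)$ with $\zeta\in\{\pm1,\pm i\}$.
From \eqref{eq:smooth}, we can choose $\zeta$ so that the potential decreases by at least $\delta_j^2/(4q)$.
If stage $j$ has $n_j$ steps, we get $\sum_jn_j\delta_j^2\le2e^2q/t$.
The total numbers of steps $s_j=n_0+\ldots+n_j$ then satisfy
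\begin{equation}\label{eq:steps}
\sum_js_j\,\delta_j^2\le\frac43\sum_jn_j\,\delta_j^2\le\frac{20\,q}{t}\;.
\end{equation}
Let $A_j=\{\gamma:|\nabla\Psi(u)(\gamma)|\ge2\delta_j\}$, with $u$ taken at the end of stage $j$.
Then
\begin{equation}
\{|\phi|\ge3\delta_j\}\subseteq A_j\subseteq\{|\phi|\ge\delta_j\}\;,
\end{equation}
and therefore
\begin{equation}\label{eq:levels}
|\phi|^2\le9\cdot4^{-|\Gamma|}+36\sum_j\delta_j^2\,1_{A_j}\;,\qquad\sum_j\delta_j^2\,|A_j|\le\frac43\;.
\end{equation}

The set $A_j$ is empty if $s_j=0$.
In general, it is determined by $q$, by $j$ and by the list of the first $s_j$ steps, each specified by its stage, $\gamma$ and $\zeta$.
As $t$, $T$, $\phi$ and $j$ vary, the sets with $s_j=s\ge1$ thus belong to a fixed family $\mathcal{A}_s$ of at most $|\Gamma|^{6s}$ sets.
For any fixed $A$ we have $\E\,e^{|\Lambda\cap A|}\le e^{2\beta|A|}$.
By Markov's inequality, except with probability $\sum_{s\ge1}|\Gamma|^{-2s}\le1/|\Gamma|$,
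\begin{equation}
|\Lambda\cap A|\le2\beta|A|+8s\ln|\Gamma|\qquad\text{for all }s\ge1\text{ and }A\in\mathcal{A}_s\;.
\end{equation}
On this event, \eqref{eq:steps} and \eqref{eq:levels} give
\begin{equation}
\|\Pi_\Lambda\phi\|^2\le9|\Gamma|\,4^{-|\Gamma|}+96\,\beta+\frac{5760\,q\ln|\Gamma|}{t}\;,
\end{equation}
and the first term is at most $1/|\Gamma|\le1/t$.
\end{proof}
\end{lem}

We write $\e(t)=e^{2\pi it}$.
For $2\le m\le N$, the Fej\'er distribution on $\Z_N$ is
\begin{equation}
\mathcal{F}_{N,m}(\epsilon)=\frac{1}{Nm}\left|\sum_{j=0}^{m-1}\e(j\epsilon/N)\right|^2\;.
\end{equation}
\begin{lem}\label{lem:fejer}
Let $\epsilon$ have distribution $\mathcal{F}_{N,m}$ and be represented in $(-N/2,N/2]$.
Then $\E|\epsilon|=O(\frac Nm\ln m)$ and $H(\epsilon)\le\ln\frac Nm+O(1)$, with absolute constants.
\begin{proof}
We have $\mathcal{F}_{N,m}(\epsilon)\le N/(4m\epsilon^2)$, so $\Pr(|\epsilon|>sN/m)=O(1/s)$ for $s\ge1$.
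This probability vanishes for $s\ge m$.
Integrating in $s$ gives the first claim and $\E\ln(1+m|\epsilon|/N)=O(1)$.
The second claim follows from the positivity of the relative entropy with respect to the distribution proportional to $(1+m|\epsilon|/N)^{-2}$, whose normalization is at most $3N/m$.
\end{proof}
\end{lem}

\section{The sum of many random variables}\label{sec:many}
Until \autoref{sec:final}, we fix $d\ge1$, work in dimension $n=d+2$ and assume that $k$ is large enough in terms of $d$.
The constants in $O(\cdot)$ depend only on $d$.

\subsection{The state}
We set
\begin{equation}
L=k^3\;,\qquad Q=L^d\;,\qquad V=(2k^2)^d\;,\qquad\eta=\frac{1}{k\ln k}\;,\qquad r=\left\lceil Q^{2/\eta}\right\rceil\;,
\end{equation}
choose a prime $N$ with $e^r\le N\le2e^r$, and define
\begin{equation}
K=r\ln r\,(\ln k)^2\;,\qquad m=\left\lfloor\frac{r}{2k(V+1)\ln r}\right\rfloor\;.
\end{equation}
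Since $\ln r$ has order $k(\ln k)^2$,
\begin{equation}\label{eq:logs}
\ln K=\ln r+\ln k+O(\ln\ln k)\;,\quad\ln m=\ln r-(2d+2)\ln k+O(\ln\ln k)\;.
\end{equation}

Let $\Gamma=\Z_L^d\times\Z_N$, with elements $(p,v)$.
The state depends on two colourings $f:\Z_N\to\Z_r$ and $g:\Gamma\to\Z_r$.

A \emph{box} is a translate of $\{0,\ldots,2k^2-1\}^d$ in $\Z_L^d$, and has $V$ elements.
A \emph{progression} is a couple $\ell=(\bv,\xi)$ with $\bv\in\Z_N^k$ and $0\ne\xi\in\Z_N$.
Its points are $\bv+j\xi\mathbf{1}$ for $j=0,\ldots,m-1$, where $\mathbf{1}=(1,\ldots,1)$.
It is \emph{good} for the boxes $B_1,\ldots,B_k$ if
\begin{equation}\label{eq:good}
f(v_i+j\xi)=f(v_i)\;,\qquad g(p,v_i+j\xi)=g(p,v_i)
\end{equation}
for all $1\le i\le k$, $p\in B_i$ and $0\le j<m$.

\begin{lem}\label{lem:colour}
There exist colourings $f$ and $g$ with the following properties.
\begin{enumerate}
\item[(a)] For any $b\in\Z_r$, $t\ge8$ and any set $T$ of at most $N/t$ characters of $\Z_N$, we have $\|\Pi_{f^{-1}(b)}P_T\|^2=O\left(\frac1r+\frac{r\ln t}{t}\right)$.
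\item[(b)] For any set $\mathcal{C}$ of at most $\sqrt r$ colours and any set $T$ of at most $QN/K$ characters of $\Gamma$, we have $\|\Pi_{g^{-1}(\mathcal{C})}P_T\|=O(1/\ln k)$.
\item[(c)] For any boxes $B_1,\ldots,B_k$ there are weights $\omega_\ell\ge0$ on the good progressions such that $\sum_{\ell\ni\bv}\omega_\ell$ is at most $1$ for each $\bv\in\Z_N^k$ and at least $1-1/r$ on average over $\bv$.
\end{enumerate}
\begin{proof}
We choose all the values of $f$ and $g$ independently and uniformly.
Since $\ln|\Gamma|\le2r$, Lemma \ref{lem:random} and the union bound show that (a) fails with probability at most $r/N$, and (b) with probability at most $(r+1)^{\sqrt r}/N$.
Both vanish for $k\to\infty$.

For (c), we fix the boxes and let $\deg\bv$ be the number of good progressions through $\bv$.
Let
\begin{equation}
\theta=r^{-k(V+1)(m-1)}\ge N^{-1/2}\;,\qquad\Delta=mN\theta\ge N^{1/2}\;.
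\end{equation}
A progression through $\bv$ is specified by $\xi$ and by the position of $\bv$ in it.
Suppose that the components of $\bv$ are distinct.
We call $\xi$ regular if the elements $v_i+j\xi$ with $1\le i\le k$ and $|j|<m$ are all distinct.
Since $N$ is prime, at most $4k^2m$ values of $\xi$ are not regular, and they contribute at most $4k^2m^2$ to $\deg\bv$.

Conditioned on the values of $f$ and $g$ at $v_1,\ldots,v_k$, a progression with regular $\xi$ is good with probability exactly $\theta$.
Two such events, with steps $\xi$ and $\xi'$, are independent unless $v_i+j\xi=v_{i'}+j'\xi'$ for some $i,i'$ and $0<|j|,|j'|<m$.
For each $\xi$ this happens for at most $4k^2m^2$ values of $\xi'$.
The regular contribution to $\deg\bv$ thus has mean between $\Delta-4k^2m^2$ and $\Delta$, and variance at most $4k^2m^3\Delta$.

The vectors with a repeated component are at most a fraction $k^2/N$ of $\Z_N^k$, and satisfy $\deg\bv/\Delta\le N^{1/2}$.
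Since $k,m\le\ln N$, the quantity $\varepsilon=N^{-k}\sum_\bv|\deg\bv/\Delta-1|$ satisfies
\begin{equation}
\E\,\varepsilon\le\sqrt{\frac{4k^2m^3}{\Delta}}+\frac{8k^2m^2}{\Delta}+\frac{k^2}{\sqrt N}\le N^{-1/5}\;.
\end{equation}
There are $Q^k\le r$ choices of the boxes.
With probability at least $1-rN^{-1/10}$, we have $\varepsilon\le N^{-1/10}$ for all of them.

We set $\omega_\ell=1/\max_{\bv\in\ell}\deg\bv$, so that $\sum_{\ell\ni\bv}\omega_\ell\le1$.
Summing $\omega_\ell\ge\frac1\Delta-\sum_{\bv\in\ell}\left|\frac1\Delta-\frac{1}{\deg\bv}\right|$ over the good progressions gives
\begin{equation}
\frac{1}{N^k}\sum_\bv\sum_{\ell\ni\bv}\omega_\ell=\frac{m}{N^k}\sum_\ell\omega_\ell\ge1-\varepsilon-m\varepsilon\ge1-\frac1r\;.\qedhere
\end{equation}
\end{proof}
\end{lem}

We fix such colourings.
The memory has Hilbert space $\mathbb{C}^\Gamma\otimes\mathbb{C}^{\Z_r}$.
Let $F_b$ and $G_c$ be the projectors on $\mathbb{C}^\Gamma$ onto $f(v)=b$ and $g(p,v)=c$, and let
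\begin{equation}
|e_{x,y}\rangle=\frac{1}{\sqrt{QN}}\sum_{(p,v)\in\Gamma}\e\left(\frac{p\cdot x}{L}+\frac{vy}{N}\right)|p,v\rangle
\end{equation}
be the Fourier basis.

Let $x\in\Z_L^d$, $y\in\Z_N$, $z\in\Z_r$ and $U\in[0,1)^{d+2}$ be independent and uniform.
We identify residues with their least nonnegative representatives and define
\begin{equation}
X=(x,y,z)+U\;.
\end{equation}
Thus $X$ is uniform on $[0,L)^d\times[0,N)\times[0,r)$.
Its memory $M_1$ is prepared in three steps.
\begin{enumerate}
\item Prepare $|e_{x,y}\rangle$ and apply the projective measurement $\{F_b\}$, with outcome $b$.
\item Draw an independent bit $\tau$ with $\Pr(\tau=1)=\eta$. If $\tau=1$, apply the projective measurement $\{G_c\}$, with outcome $c$. If $\tau=0$, set $c=0$.
\item Store $z'=z+c$ in the register $\mathbb{C}^{\Z_r}$.
\end{enumerate}
The values $b$, $\tau$ and $c$ are not stored.
The resulting state is
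\begin{align}\label{eq:state}
\rho(x,y,z)&=(1-\eta)\sum_bF_b\proj{e_{x,y}}F_b\otimes\proj{z}\nonumber\\
&\quad+\eta\sum_{b,c}G_cF_b\proj{e_{x,y}}F_bG_c\otimes\proj{z+c}\;,
\end{align}
and its average is maximally mixed.
The value $z'$ is uniform and independent of everything in the first two steps.

\subsection{The entropy of one summand}
\begin{prop}\label{prop:low}
The pair above satisfies
\begin{equation}
\Sm(X|M_1)\ge\ln\frac{QN}{r}-\ln k-O(\ln\ln k)\;.
\end{equation}
\begin{proof}
Let $\psi\in\mathbb{C}^\Gamma$ be a unit vector with $F_b\psi=\psi$ for some $b$, and let $\mu_\psi(x,y)=|\langle e_{x,y}|\psi\rangle|^2$.
We first bound the entropy of this distribution.
Let
\begin{equation}
D(x,y)=QN\mu_\psi(x,y)\;,\quad D'(y)=N\sum_x\mu_\psi(x,y)\;,\quad\nu(\psi)=\mu_\psi(D>K)\;.
\end{equation}
The set $\{y:D'(y)>t\}$ has at most $N/t$ elements, and is empty for $t\ge N$.
Lemma \ref{lem:colour}(a) bounds its probability, and with $\ln_+=\max(\ln,0)$ we get
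\begin{equation}
\E_{\mu_\psi}\ln_+\frac{D'}{K}=\int_K^N\mu_\psi(D'>t)\,\frac{\mathrm{d}t}{t}=O\left(\frac{\ln N}{r}+\frac{r\ln K}{K}\right)=O(1)\;.
\end{equation}
Since $D\le QD'$, we have $\ln D\le\ln K+1_{D>K}\ln Q+\ln_+(D'/K)$.
Therefore
\begin{equation}\label{eq:Hmu}
H(\mu_\psi)=\ln(QN)-\E_{\mu_\psi}\ln D\ge\ln\frac{QN}{K}-\nu(\psi)\ln Q-O(1)\;.
\end{equation}

Next, we show that a large $\nu(\psi)$ makes the colour $c$ unpredictable.
Let $\pi_c=\|G_c\psi\|^2$.
The set $\mathcal{C}=\{c:\pi_c>r^{-1/2}\}$ has at most $\sqrt r$ elements, and $T=\{D>K\}$ has at most $QN/K$.
Any two projectors satisfy $\|P+\Pi\|\le1+\|\Pi P\|$, so Lemma \ref{lem:colour}(b) gives
\begin{equation}
\nu(\psi)+\pi(\mathcal{C})=\langle\psi|P_T+\Pi_{g^{-1}(\mathcal{C})}|\psi\rangle\le1+O(1/\ln k)\;.
\end{equation}
Since $\frac\eta2\ln r\ge\ln Q=3d\ln k$,
\begin{equation}\label{eq:Hpi}
\eta\,H(\pi)\ge\left(1-\pi(\mathcal{C})\right)\frac{\eta\ln r}{2}\ge\left(1-\pi(\mathcal{C})\right)\ln Q\ge\nu(\psi)\ln Q-O(1)\;.
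\end{equation}

The states \eqref{eq:state} commute with the projectors $F_b\otimes\proj{z'}$.
We can thus restrict to POVMs whose elements are proportional to $\proj{\psi}\otimes\proj{z'}$, with $\psi$ as above.
Conditioned on such an outcome $w$, the bit $\tau$ is still $1$ with probability $\eta$.
If $\tau=0$, then $z=z'$ and $(x,y)$ has distribution $\mu_\psi$.
If $\tau=1$, then $z=z'-c$, the colour $c$ has distribution $\pi$, and given $c$ the couple $(x,y)$ has distribution $\mu_{\psi_c}$, where $\psi_c=G_c\psi/\sqrt{\pi_c}$.
The bound \eqref{eq:Hmu} applies also to $\psi_c$, with $\nu(\psi_c)\le1$.
Conditioning on $\tau$ and using \eqref{eq:Hpi}, we get
\begin{align}
H(xyz|W=w)&\ge(1-\eta)\,H(\mu_\psi)+\eta\sum_c\pi_c\,H(\mu_{\psi_c})+\eta\,H(\pi)\nonumber\\
&\ge\ln\frac{QN}{K}-\left(\nu(\psi)+\eta\right)\ln Q+\eta\,H(\pi)-O(1)\nonumber\\
&\ge\ln\frac{QN}{K}-O(1)\;.
\end{align}
The claim follows from $S(X|W)=H(xyz|W)$ and \eqref{eq:logs}.
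\end{proof}
\end{prop}

\subsection{The entropy of the sum}
\begin{prop}\label{prop:up}
For $k$ independent copies of the pair above,
\begin{equation}
\Sm(X_1+\ldots+X_k|M)\le\ln\frac{QN}{r}+4\ln k+O(\ln\ln k)\;.
\end{equation}
\begin{proof}
The index $i$ labels the copies.
Let $\bar x$, $\bar y$ and $\bar z$ be the sums of the $x_i$, $y_i$ and $z_i$ modulo $L$, $N$ and $r$.

\medskip\noindent\emph{The measurement.}
We first read all the $z'_i$.
We then relabel the basis of the $p$ registers by $p'_1=p_1$ and $p'_i=p_i-p_1$ for $i\ge2$, so that
\begin{equation}\label{eq:relabel}
\sum_ip_i\cdot x_i=p'_1\cdot\bar x+\sum_{i\ge2}p'_i\cdot x_i\pmod L\;.
\end{equation}
On each register $p'_i$ we apply the POVM $\{\proj{\phi_{s,u}}/Q\}_{s,u\in\Z_L^d}$, where
\begin{equation}
|\phi_{s,u}\rangle=k^{-d}\sum_{p'\in s+\{0,\ldots,k^2-1\}^d}\e(p'\cdot u/L)\,|p'\rangle\;.
\end{equation}
Let $(s_i,u_i)$ be the outcomes, and let $\Phi=\bigotimes_i\phi_{s_i,u_i}$.
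In the original labels, $\Phi$ is supported on $B_1\times\ldots\times B_k$, where $B_1$ is the box with corner $s_1$ and $B_i$ is the box with corner $s_1+s_i$ for $i\ge2$.

Finally, we take the weights of Lemma \ref{lem:colour}(c) for these boxes.
On the $v$ registers we apply the POVM with elements
\begin{equation}
\frac{m\,\omega_\ell}{N}\,\proj{\ell,h}\;,\qquad|\ell,h\rangle=\frac{1}{\sqrt m}\sum_{j=0}^{m-1}\e(jh/N)\,|\bv+j\xi\mathbf{1}\rangle\;,
\end{equation}
where $\ell=(\bv,\xi)$ is good and $h\in\Z_N$.
These elements sum to the diagonal operator with entries $\sum_{\ell\ni\bv}\omega_\ell\le1$, and we complete them with a failure outcome.
Since the average state is maximally mixed, the failure probability is at most $1/r$.
Let $W$ be the list of all the outcomes.

\medskip\noindent\emph{The last two components.}
Let us fix the $x_i$, $b_i$, $\tau_i$ and $c_i$.
The unnormalized state of the $p$ and $v$ registers is $\bigotimes_iA_i|e_{x_i,y_i}\rangle$, where $A_i=F_{b_i}$ if $\tau_i=0$ and $A_i=G_{c_i}F_{b_i}$ if $\tau_i=1$.
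Each $A_i$ is diagonal.
For a good progression, \eqref{eq:good} shows that its entries satisfy $A_i(p,v_i+j\xi)=A_i(p,v_i)$ for all $p\in B_i$ and $0\le j<m$.
The overlap of the state with $|\Phi\rangle\otimes|\ell,h\rangle$ therefore factorizes, and up to a constant it equals
\begin{equation}\label{eq:overlap}
\left(\sum_{\mathbf{p}}\overline{\Phi(\mathbf{p})}\prod_iA_i(p_i,v_i)\,\e\Big(\frac{p_i\cdot x_i}{L}\Big)\right)\e\Big(\frac{\bv\cdot\mathbf{y}}{N}\Big)\sum_{j=0}^{m-1}\e\Big(\frac{j(\xi\bar y-h)}{N}\Big)\;.
\end{equation}
Its squared modulus depends on $\mathbf{y}=(y_1,\ldots,y_k)$ only through the factor $\mathcal{F}_{N,m}(\xi\bar y-h)$.
Since $\mathbf{y}$ is uniform, $\xi\bar y-h$ has distribution $\mathcal{F}_{N,m}$ conditioned on any successful outcome.
As $\xi$ is invertible, Lemma \ref{lem:fejer} gives
\begin{equation}
H(\bar y|W)\le\ln\frac Nm+O(1)+\frac{\ln N}{r}=\ln\frac Nm+O(1)\;.
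\end{equation}
If $\tau_i=1$, the overlap \eqref{eq:overlap} vanishes unless $c_i=g(p,v_i)$ for some $p\in B_i$.
A successful outcome thus leaves at most $V$ values for $c_i$.
Since $\bar z=\sum_i(z'_i-c_i)$,
\begin{equation}
H(\bar z|W)\le\sum_i\left(H(\tau_i)+H(c_i|\tau_iW)\right)\le k\left(\eta\ln\frac e\eta+\eta\ln V+\frac{\ln r}{r}\right)=O(1)\;.
\end{equation}

Let $Y^1,\ldots,Y^{d+2}$ be the components of $X_1+\ldots+X_k$.
We have $Y^{d+1}=\bar y+N\kappa+\sum_iU_i^{d+1}$, with the carry $\kappa=\lfloor\sum_iy_i/N\rfloor$.
Both $\kappa$ and $\sum_iU_i^{d+1}$ have variance $O(k)$, hence entropy at most $\frac12\ln k+O(1)$.
The same argument applies to $Y^{d+2}$, and \eqref{eq:chain} gives
\begin{equation}\label{eq:last}
S(Y^{d+1}|W)+S(Y^{d+2}|W)\le\ln\frac Nm+2\ln k+O(1)\;.
\end{equation}

\medskip\noindent\emph{The first $d$ components.}
We fix one of them and drop its index from $Y$, $x_i$, $u_i$ and $U_i$.
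We first condition on the event that all the $\tau_i$ vanish, so that the $p$ registers are undisturbed.
Let $\epsilon_1\equiv\bar x-u_1$ and $\epsilon_i\equiv x_i-u_i$ for $i\ge2$ be the errors modulo $L$, represented in $(-L/2,L/2]$.
From \eqref{eq:relabel}, they have distribution $\mathcal{F}_{L,k^2}$ and are independent of $(x_1,\ldots,x_k)$.
Lemma \ref{lem:fejer} gives $\E|\epsilon_i|=O(k\ln k)$.
For some integer $\kappa'$,
\begin{equation}
\sum_ix_i=u_1+L\kappa'+\epsilon_1\;,\qquad Y=u_1+L\kappa'+\epsilon_1+\sum_iU_i\;.
\end{equation}
For $i\ge2$ and given $\epsilon_i$, the integer $x_i-u_i$ differs from $\epsilon_i$ with probability $|\epsilon_i|/L$, because $x_i$ is uniform.
Hence $\E|x_i-u_i|\le2\,\E|\epsilon_i|$, and
\begin{equation}
\E\Big|L\kappa'-\sum_{i\ge2}u_i\Big|\le\E|\epsilon_1|+\sum_{i\ge1}\E|x_i-u_i|\le L+O(k^2\ln k)=O(L)\;.
\end{equation}
So $W$ determines $\kappa'$ up to an error of mean $O(1)$, and $H(\kappa'|W)=O(1)$.
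The variable $\epsilon_1+\sum_iU_i$ has mean modulus $O(k\ln k)$, hence entropy at most $\ln k+O(\ln\ln k)$.
From \eqref{eq:chain}, on our event the entropy of $Y$ given $W$ is at most $\ln k+O(\ln\ln k)$.

The complementary event has probability at most $k\eta=1/\ln k$, and on it the entropy of $Y$ is at most $\ln(kL)=4\ln k$.
Revealing which event occurred costs at most $\ln2$, so
\begin{equation}\label{eq:first}
S(Y^j|W)\le\ln k+O(\ln\ln k)\;,\qquad j=1,\ldots,d\;.
\end{equation}

By subadditivity, \eqref{eq:last} and \eqref{eq:first} give
\begin{equation}
S(X_1+\ldots+X_k|W)\le\ln\frac Nm+(d+2)\ln k+O(\ln\ln k)\;.
\end{equation}
The claim follows from \eqref{eq:logs} and $\ln Q=3d\ln k$.
\end{proof}
\end{prop}

\subsection{The main theorem}\label{sec:final}
\begin{thm}[many summands]\label{thm:main}
For any $n\ge1$ and $k\ge2$ there is a pair $(X_1,M_1)$, with $X_1$ a bounded random variable in $\R^n$ with bounded density and $M_1$ finite-dimensional, such that $k$ independent copies of it satisfy
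\begin{equation}
\Sm(X_1+\ldots+X_k|M)\le\Sm(X_1|M)+6\ln k\;.
\end{equation}
\begin{proof}
For $n\le2$ we take $X_1$ uniform on the unit cube and a trivial memory.
For $n\ge3$ we apply Propositions \ref{prop:low} and \ref{prop:up} with $d=n-2$ and with $k^s$ in place of $k$.
Let $\sigma_j$ be the measured entropy of the sum of $k^j$ copies of the resulting pair, conditioned on their $k^j$ memories.
For $s$ large enough,
\begin{equation}
\sigma_s-\sigma_0\le5s\ln k+O(\ln(s\ln k))\le6s\ln k\;.
\end{equation}
Hence $\sigma_{j+1}-\sigma_j\le6\ln k$ for some $0\le j<s$.
The sum of $k^j$ copies, together with their memories, is the required pair.
\end{proof}
\end{thm}

\begin{cor}\label{cor:main}
Let $\mathcal{N}(X|M)=\exp\frac{2\Sm(X|M)}{n}$.
For any $n\ge1$, $k\ge2$ and $\nu_1,\ldots,\nu_k>0$,
\begin{equation}\label{eq:sandwich}
\max_i\nu_i\le\inf\mathcal{N}(X_1+\ldots+X_k|M)\le k^{12/n}\max_i\nu_i\;,
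\end{equation}
where the infimum is over the independent pairs in $\R^n$ with $\mathcal{N}(X_i|M)=\nu_i$.
In particular:
\begin{enumerate}
\item[(a)] If $\mathcal{N}(X_1+\ldots+X_k|M)\ge\varphi(\mathcal{N}(X_1|M),\ldots,\mathcal{N}(X_k|M))$ for all independent pairs in all dimensions, then $\varphi(\nu_1,\ldots,\nu_k)\le\max_i\nu_i$.
\item[(b)] For any fixed $n\ge13$, there is no $c>0$ such that $\mathcal{N}(X_1+\ldots+X_k|M)\ge c\sum_i\mathcal{N}(X_i|M)$ for all $k$ and all independent pairs in $\R^n$.
\end{enumerate}
\begin{proof}
The bounds \eqref{eq:sandwich} follow from Theorem \ref{thm:main} and Lemmas \ref{lem:basic} and \ref{lem:values}.
For (a) we let $n\to\infty$.
For (b), equal $\nu_i$ give $c\le k^{12/n-1}$, and we let $k\to\infty$.
\end{proof}
\end{cor}

\begin{rem}
A large gap between the two conditional entropies is necessary in Theorem \ref{thm:main}.
For identically distributed pairs that satisfy \eqref{eq:EPI} for the von Neumann entropy, \eqref{eq:main} and the Holevo bound imply
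\begin{equation}
\left(\frac n2-6\right)\ln k\le\Sm(X_1|M_1)-S(X_1|M_1)\le\ln\dim M_1\;.
\end{equation}
Our memories are far larger than this bound requires.
\end{rem}

\section{Conclusions}\label{sec:concl}
The Entropy Power Inequality with quantum conditioning of \cite{depalma} does not extend to the entropy left after the best measurement.
For independent pairs, the sum is at least as uncertain as each summand.
No better bound in terms of the entropies of the summands holds for two summands in any dimension (Theorem \ref{thm:two}), and no better dimension-independent bound on the entropy powers holds for any number of summands (Corollary \ref{cor:main}).
Converse proofs that apply the inequality to quantum side information therefore cannot in general replace the von Neumann entropies with measured ones.

For fixed $n$ and $k\ge3$, we have located the smallest possible entropy gain only between $0$ and $6\ln k$.
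We do not know whether it is positive, nor whether the inequality holds up to a constant factor in dimension $1$.
It would also be interesting to find examples with explicit states and smaller memories.

\end{document}
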